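\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\TP}{\ensuremath{\Theta_2^P}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\coBH}{\mathrm{coBH}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\FF}{\mathcal F}
\newcommand{\KK}{\mathcal K}
\newcommand{\Yin}{Y_{\mathrm{in}}}
\newcommand{\Yout}{Y_{\mathrm{out}}}
\newcommand{\CW}{\textsc{Candidate Winner}}
\newcommand{\VCM}{\textsc{Vertex Cover Member}}
\newcommand{\YES}{\textsc{Yes}}
\newcommand{\NO}{\textsc{No}}

\title{On the Complexity of Candidate Winner for\\ Multiwinner Elections That Are Not Close}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether a candidate belongs to an optimal Chamberlin-Courant or Monroe committee is complete for $\TP$, the class of problems solvable with parallel access to NP. We ask whether this hardness is confined to close elections. Suppose that an algorithm must reject every loser, but has to accept a winner only if she would still win after any $\delta$ fraction of the ballots were rewritten.

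We show that this task is still $\TP$-complete for some absolute constant $\delta>0$. The result holds for both rules, with approval ballots and with rankings under the $\ell_1$ and $\ell_\infty$ Borda scores. The hard elections have committees of size linear in the number $n$ of voters. For Chamberlin-Courant with approval ballots, we also show that the picture changes when closeness is measured by scores. Telling a lead of $\delta n$ from a loss is in level $2j-1$ of the Boolean hierarchy if $\delta>1/(ej)$, and is hard for the complementary class if $\delta<1/(ej)$.
\end{abstract}

\section{Introduction}

A multiwinner election turns the ballots of $n$ voters into a committee of $k$ candidates. When the committee is meant to speak for the whole electorate, two standard choices are the rules of Chamberlin and Courant~\cite{CC83} (abbreviated CC) and of Monroe~\cite{M95}. Both give each voter a representative and minimize the voters' dissatisfaction with their representatives. Monroe's rule also divides the voters evenly among the members.

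The complexity of finding out who won has been studied since the work of Bartholdi, Tovey and Trick~\cite{BTT89}. For the rules of Dodgson and Kemeny, the problem is complete for $\TP$~\cite{HHR97,HSV05}. The CC and Monroe rules are NP-hard to compute~\cite{PRZ08,LB11}. The \CW{} problem asks whether a given candidate belongs to some optimal committee. Bredereck et al.~\cite{BFKNST17} showed that it is both NP-hard and coNP-hard for CC with rankings. Sonar, Dey and Misra~\cite{SDM20} then proved it $\TP$-complete in six settings: either rule, combined with approval ballots, the $\ell_1$ Borda score or the $\ell_\infty$ Borda score. They took this as a sign that heuristics may perform poorly, and proposed studying heuristics next.

Completeness for $\TP$ does not justify that conclusion by itself. Dodgson winners, for example, are usually recognized by a greedy algorithm in large random electorates~\cite{HH09}. Proofs of $\TP$-hardness typically compare two optimal values that are almost equal, and one might expect the outcome of such a comparison to depend on a handful of ballots. A heuristic could be forgiven for failing there. We would like to know how hard it is to recognize a candidate whose seat is not in doubt.

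The usual measure of doubt is the \emph{margin of victory}, the number of ballots that must be changed to alter the result~\cite{X12}. Earlier work on the robustness of multiwinner rules studies the effect of small changes and the difficulty of computing such margins~\cite{BFKNST17,FGK26}. Xia and Zheng~\cite{XZ22} show that CC and Monroe remain intractable under certain random perturbations unless $\mathrm{NP}=\mathrm{ZPP}$, and Feige~\cite{F98} shows that the approval CC objective is NP-hard to approximate beyond $1-1/e$. These two lower bounds stay at the level of NP. We know of no stronger lower bound for \CW{} under a margin that is linear in $n$.

\paragraph{Our Contribution.}
We study \CW{} under two promises, one about ballots and one about scores.

\emph{Safe Winners.} Call a candidate \emph{$\delta$-safe} if she remains a winner however $\delta n$ of the ballots are rewritten. Our main result is that telling safe winners from losers is as hard as the unrestricted problem. Consider a polynomial-time heuristic that may call a SAT solver any fixed number of times. Unless the polynomial hierarchy collapses, it must accept some loser or overlook some safe winner.

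The usual way to make a hardness result robust is to open a linear gap between optimal values with a probabilistically checkable proof. This works for NP and even for PSPACE~\cite{CFLS95}. It is of no use for $\TP$, because a constant number of NP queries can detect a linear gap. We instead construct two optimization problems whose values differ by a vanishing fraction of their size, but whose \emph{order} survives a linear number of adversarial changes. The small advantage of one problem over the other can be collected at many different places, and the place is chosen after the changes are known.

\emph{Large Leads.} For approval CC we determine what a linear gap in the scores does buy. As the promised lead shrinks, the problem climbs the Boolean hierarchy, with sharp thresholds at $1/e,\,1/(2e),\,1/(3e),\dots$. This is in the spirit of the trade-offs between approximation and NP queries that Chang, Gasarch and Lund~\cite{CGL97} found for other problems. We also show that, once the margin is several times the committee size, a linear margin forces a linear lead.

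The terms used in the following statements are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
There are constants $\delta>0$ and $q$ such that distinguishing $\delta$-safe candidates from losers is $\TP$-complete for Chamberlin-Courant and for Monroe, with approval ballots and with the $\ell_1$ and $\ell_\infty$ Borda scores. Hardness holds for elections with $n=qk$. For approval ballots and for $\ell_1$, it holds with ``strongly $\delta$-safe'' in place of ``$\delta$-safe''.
\end{theorem}

\begin{theorem}\label{thm:lead}
Fix an integer $j\ge1$ and a rational $\delta\in(0,1)$. For Chamberlin-Courant with approval ballots, distinguishing candidates with lead at least $\delta n$ from losers is in $\BH_{2j-1}$ if $\delta>1/(ej)$, and is $\coBH_{2j-1}$-hard if $\delta<1/(ej)$.
\end{theorem}

\begin{theorem}\label{thm:large}
Fix a rational $\delta\in(0,1)$, and consider Chamberlin-Courant with approval ballots on elections with $n\ge 4k/\delta$. Distinguishing strongly $\delta$-safe candidates from losers is in level $O(1/\delta^2)$ of the Boolean hierarchy. It is $\coBH_{2j-1}$-hard whenever $\delta<1/(2ej)$.
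\end{theorem}

By Theorem~\ref{thm:large}, the strong form of Theorem~\ref{thm:main} for approval CC requires committees of linear size, unless the polynomial hierarchy collapses.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$. Distances between strings are Hamming distances. An election has $n$ voters and more than $k$ candidates, and a \emph{committee} is a set of $k$ candidates.

\paragraph{Chamberlin-Courant and Monroe.}
With approval ballots, a voter's \emph{dissatisfaction} with a candidate is $0$ if she approves the candidate and $1$ otherwise. With rankings, it is the number of candidates that she ranks higher (Borda). An \emph{assignment} for a committee $S$ gives each voter a representative in $S$. The CC rule allows every assignment. The Monroe rule requires each member to represent $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. The \emph{score} of $S$ is the minimum, over allowed assignments, of the total dissatisfaction (approval and $\ell_1$) or of the largest dissatisfaction ($\ell_\infty$). Committees of minimum score are \emph{optimal}. A candidate is a \emph{winner} if she belongs to some optimal committee, and a \emph{loser} otherwise.

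\begin{definition}
A candidate $c$ is \emph{$\delta$-safe} if she is a winner in every election obtained by replacing at most $\delta n$ ballots with arbitrary ballots. She is \emph{strongly $\delta$-safe} if she belongs to all optimal committees of all these elections. Her \emph{lead} is the least score of a committee without $c$ minus the least score of a committee with $c$.
\end{definition}

\paragraph{The Class $\TP$ and the Boolean Hierarchy.}
A promise problem is in a class if some language in the class contains all its \YES-instances and none of its \NO-instances. Hardness refers to polynomial-time many-one reductions that respect the promise. In \VCM{} we ask whether a given vertex lies in some minimum vertex cover of a given graph. This problem is $\TP$-complete~\cite{HSV05}.

The class $\BH_{2j-1}$ consists of the unions of one NP language and $j-1$ differences of NP languages, and $\coBH_{2j-1}$ consists of their complements. The following problem is $\coBH_{2j-1}$-hard~\cite{W87,CGH88}: given formulas $\chi_1,\dots,\chi_{2j-1}$ of which exactly the first $t$ are satisfiable, decide whether $t$ is even. If $\TP$ is contained in some level of the Boolean hierarchy, then the polynomial hierarchy collapses~\cite{K88}.

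\paragraph{Expanders.}
For each fixed $\varepsilon\in(0,1/3)$ there are a constant $\Delta$ and, for every $N$, a polynomial-time constructible $\Delta$-regular multigraph on $[N]$ with second eigenvalue at most $\varepsilon\Delta/2$; see~\cite{HLW06}. Let $\operatorname{int}(W)$ be the sum of the entries of its adjacency matrix over $W\times W$. The eigenvalue bound gives
\begin{equation}\label{eq:mix}
\operatorname{int}(W)\le\bigl(|W|/N+\varepsilon/2\bigr)\Delta|W|\qquad\text{for all }W\subseteq[N].
\end{equation}
A vertex of $W$ is \emph{exposed in $W$} if more than $\varepsilon\Delta$ of its edges leave $W$. Part (b) below is the pruning argument used for fault-tolerant networks by Upfal~\cite{U94}.

\begin{lemma}\label{lem:exp}
\textup{(a)} If $|W|\le(1-3\varepsilon)N$, then at least $\varepsilon|W|$ vertices are exposed in $W$.
\textup{(b)} Every $Z\subseteq[N]$ is contained in a set $D$ with $|D|\le4|Z|/\varepsilon$ such that no vertex is exposed in $[N]\setminus D$.
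\end{lemma}

\begin{proof}
(a) By~\eqref{eq:mix}, at least $2\varepsilon\Delta|W|$ edges leave $W$. Vertices that are not exposed account for at most $\varepsilon\Delta|W|$ of them, and each exposed vertex for at most $\Delta$.

(b) If $Z$ is empty take $D=\emptyset$, and if $|Z|>\varepsilon N/4$ take $D=[N]$. Otherwise start from $D=Z$, and repeatedly add a vertex that is exposed in $[N]\setminus D$. If $|D|$ reached $2|Z|\le\varepsilon N/2$, we would have $\operatorname{int}(D)>2\varepsilon\Delta|Z|=\varepsilon\Delta|D|$, contrary to~\eqref{eq:mix}.
\end{proof}

\paragraph{Assignment Testers.}
We use the following form of the PCP theorem~\cite[Section~9]{D07}; the notion is from~\cite{DR06,BGHSV06}. There are a constant $\rho>0$ and a polynomial-time algorithm that turns a Boolean circuit into a list of binary constraints, on the input variables of the circuit and on auxiliary variables over a fixed alphabet. Every accepted input extends to an assignment satisfying all constraints. Every extension of an input at relative distance $\theta$ from the accepted inputs violates at least a $\rho\theta$ fraction of them. The degree reduction of Papadimitriou and Yannakakis~\cite{PY91} gives the version that we need.

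\begin{lemma}\label{lem:tester}
There is an integer constant $d\ge1$ with the following property. Let $C(x,x')$ be a satisfiable circuit with $|x'|\le|x|$, and let $N$ be a multiple of $|x|$ that exceeds a fixed polynomial in the size of $C$. Write $\bar x\in\{0,1\}^N$ for $x$ repeated $N/|x|$ times, and let $\KK=\{\bar x: C(x,x')=1\text{ for some }x'\}$. In time polynomial in $N$ we can construct constraints $P_1,\dots,P_N$ on variables $u\in\{0,1\}^N$ and auxiliary variables $y$ over a fixed alphabet such that:
\begin{enumerate}
\item each constraint has at most $d$ variables, and each variable occurs in at most $d$ constraints;
\item for each $u\in\KK$, some $y$ satisfies all constraints;
\item if $(u,y)$ violates $\nu$ constraints, then $u$ is within distance $d\nu$ of $\KK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Repeat the list produced by the tester until it has between $N/2$ and $N$ constraints. Replace each occurrence of a variable by a fresh copy, and regard the entries of $u$ as further copies of the bits of $x$. Join the copies of each variable by equality constraints along an expander with $\varepsilon=1/4$. There are $O(N)$ constraints in all, which we group into $N$ conjunctions of constant size. The first two properties follow.

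Suppose that $\nu$ conjunctions are violated, and decode each original variable as the most frequent value of its copies. By~\eqref{eq:mix}, only $O(\nu)$ copies differ from their decoded values. The decoded assignment therefore violates an $O(\nu/N)$ fraction of the tester's constraints, so $(x,x')$ is at relative distance $O(\nu/N)$ from an accepted input. Since $|x'|\le|x|$, the string $\bar x$ is within $O(\nu)$ of $\KK$. Finally, $u$ is within $O(\nu)$ of $\bar x$.
\end{proof}

\section{Robust Hitting Set Problems}\label{sec:hs}

This section contains the main construction. Let $\FF$ be a family of subsets of a ground set $X$, with a distinguished element $c$. We consider two variants. In the \emph{plain} variant, every hitting set is \emph{feasible}. In the \emph{capped} variant, a hitting set is feasible if at most $q$ members of the family are hit only by $c$. We will use the first for CC and the second for Monroe.

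\begin{theorem}\label{thm:hs}
There are constants $q\ge4$ and $\gamma>0$ such that, for each variant, an instance of \VCM{} can be mapped in polynomial time to a triple $(X,\FF,c)$ with the following properties.
\begin{enumerate}
\item Every set in $\FF$ has at most three elements, including one other than $c$. Every element other than $c$ lies in at most $q$ sets.
\item For a \YES-instance, if $\FF'$ is obtained from $\FF$ by deleting at most $\gamma|X|$ sets, then every minimum feasible hitting set of $\FF'$ contains $c$.
\item For a \NO-instance, no minimum feasible hitting set of $\FF$ contains $c$.
\end{enumerate}
The size of $X$ can be made to exceed any given constant.
\end{theorem}

We first build two \emph{constraint systems}, that is, lists of constraints in which repetitions are allowed. The cost of an assignment is the number of constraints that it violates, and $\opt$ denotes the least cost. In both systems, the domain sizes, the arities and the number of occurrences of each variable are bounded by absolute constants. From now on we fix
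\[
\varepsilon=\frac1{32d},\qquad M=\frac8\varepsilon=256d,
\]
and exposure refers to the expanders for this $\varepsilon$. All constants hidden by $O(\cdot)$ are absolute.

\subsection{Raising Flags for Free}

Let $(G,w)$ be an instance of \VCM{} with $r$ vertices, and let $r-i^*$ be the size of a minimum vertex cover. Let $t$ be the least power of two with $t\ge r+3$. Choose distinct nonzero Hadamard codewords $h_0,\dots,h_r\in\{0,1\}^t$. They have weight $t/2$ and pairwise distance $t/2$. Put $x_i=h_i1^i0^{t-i}$.

Consider two circuits. The first accepts $(x,x')$ if $x=x_i$ for some $i$ and $x'\in\{0,1\}^r$ describes a vertex cover of size at most $r-i$. The second also requires the cover to contain $w$. Both accept $(x_0,1^r)$. Apply Lemma~\ref{lem:tester} to them with $N=s^2$, where $s\ge4t$ is a sufficiently large power of two of polynomial magnitude. We obtain constraints $P_p(u,y)$ and $Q_p(u,z)$ for $p\in[N]$, with sets $\KK_P$ and $\KK_Q$. Here $\KK_P=\{\bar x_i:i\le i^*\}$, and
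\[
\KK_Q=\KK_P\ \text{ for a \YES-instance},\qquad
\KK_Q\subseteq\{\bar x_i:i<i^*\}\ \text{ for a \NO-instance}.
\]
The strings $\bar x_i$ have pairwise distance at least $N/4$, and $\bar x_{i+1}$ has $N/(2t)\ge2s$ fewer zeros than $\bar x_i$.

The system $\Phi$ has the variables $u,y,z$ and Boolean \emph{flags} $f_1,\dots,f_N$. Let $W=\{p:f_p=1\}$ be the set of \emph{raised} flags. For every $p\in[N]$, the system contains:
\begin{itemize}
\item[(F1)] one copy of ``$u_p=1$'';
\item[(F2)] $M$ copies of $P_p(u,y)$;
\item[(F3)] $M$ copies of ``if $f_p=1$, then $Q_p(u,z)$ holds and $p$ is not exposed in $W$''.
\end{itemize}

\begin{lemma}\label{lem:flags}
\begin{enumerate}
\item[\textup{(a)}] Some optimal assignment of $\Phi$ raises no flag.
\item[\textup{(b)}] For a \NO-instance, every assignment costs at least $\opt(\Phi)+2\min(|W|,s)$.
\item[\textup{(c)}] For a \YES-instance, let $\sigma$ cost at most $\opt(\Phi)+\lambda$ and raise at most $N/2$ flags, and let $Z$ be a set of at most $\lambda$ variables. Then some assignment agrees with $\sigma$ on $Z$, costs no more than $\sigma$, and raises all but $O(\lambda)$ flags.
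\end{enumerate}
\end{lemma}

\begin{proof}
Given an assignment $\sigma$, let $\bar x_i$ be a member of $\KK_P$ nearest to $u$, at distance $\theta$. Let $\nu$ be the number of indices at which (F3) fails. The constraints (F2) cost at least $M\theta/d\ge2\theta$. The constraints (F1) cost at least the number of zeros of $\bar x_i$ minus $\theta$. On the other hand, with $u=\bar x_{i^*}$, a suitable $y$ and no raised flag, the cost is exactly the number of zeros of $\bar x_{i^*}$. This proves (a), and also
\begin{equation}\label{eq:excess}
\cost(\sigma)-\opt(\Phi)\ \ge\ 2s(i^*-i)+\theta+M\nu .
\end{equation}

(b) If $\nu\ge\varepsilon|W|$, then $M\nu\ge8|W|$ and we are done. Otherwise $|W|>(1-3\varepsilon)N$ by Lemma~\ref{lem:exp}(a), so at most $4\varepsilon N$ of the constraints $Q_p$ fail. Hence $u$ is within $4\varepsilon dN=N/8$ of some $\bar x_j$ with $j<i^*$. It follows that $i<i^*$ or $\theta\ge N/8\ge2s$. In both cases the right side of~\eqref{eq:excess} is at least $2s$.

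(c) By~\eqref{eq:excess} and Lemma~\ref{lem:exp}(a), we have $\theta\le\lambda$ and $|W|\le\nu/\varepsilon\le\lambda$. Add to $Z$ all variables of the constraints $Q_p$ with $p\in W$. Since $\bar x_i\in\KK_Q$, there is a $z^*$ for which every $Q_p(\bar x_i,z^*)$ holds. Change $z$ to $z^*$ outside $Z$. Now $(u,z)$ differs from $(\bar x_i,z^*)$ in $O(\lambda)$ variables. So there are $O(\lambda)$ indices $p$ for which $Q_p$ fails or $f_p\in Z$. Extend these indices to a set $D$ of size $O(\lambda)$ by Lemma~\ref{lem:exp}(b), and raise all flags outside $D$.

The constraints (F1) and (F2) are unaffected, and (F3) holds outside $D$. On $D\setminus W$ it is vacuous. For $p\in D\cap W$, the value of $Q_p$ is unchanged and the set of raised flags has only grown, so (F3) holds if it held before.
\end{proof}

\subsection{A Small Reward That Cannot Be Removed}

In the capped variant, $c$ itself will provide a small reward for raising flags. In the plain variant we must build one. The reward has to be available almost everywhere, so that it cannot be deleted, and yet it must not be collected everywhere at once.

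Arrange the flags in an $s\times s$ array $(f_{j,p})$. Let $g_1,\dots,g_s\in\{0,1\}^s$ be the Hadamard codewords, which have pairwise distance $s/2$. The system $\Psi$ extends $\Phi$ by variables $a_{j,p}\in\{0,1\}$ and $b_{j,p}\in\{0,1,\bot\}$. For all $j,p\in[s]$ it has the following further constraints, where exposure refers to the expander on $[s]$:
\begin{itemize}
\item[(S1)] one copy of ``$a_{j,p}=1$'';
\item[(S2)] $M$ copies of ``if $a_{j,p}=1$, then $f_{j,p}=1$, $b_{j,p}=g_j[p]$, and $p$ is not exposed in $W_j=\{p':a_{j,p'}=1\}$'';
\item[(S3)] $M$ copies of ``if $b_{j,p}\ne\bot$, then $j$ is not exposed in $\{j':b_{j',p}=b_{j,p}\}$''.
\end{itemize}
Informally, each column broadcasts one bit, and these bits name the one row that may collect the reward (S1). An assignment is \emph{quiet} if all flags and $a$-variables are $0$ and all $b$-variables are $\bot$. By Lemma~\ref{lem:flags}(a), the least cost of a quiet assignment is $\opt(\Phi)+N$.

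\begin{lemma}\label{lem:reward}
There is a constant $\gamma_0>0$ such that the following hold.
\begin{enumerate}
\item[\textup{(a)}] For a \NO-instance, some optimal assignment of $\Psi$ is quiet.
\item[\textup{(b)}] For a \YES-instance, let $\sigma$ be quiet and cost at most $\opt(\Phi)+N+\gamma_0N$, and let $Z$ be a set of at most $\gamma_0N$ variables. Then some assignment agrees with $\sigma$ on $Z$ and costs at most $\cost(\sigma)-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take any assignment. Suppose that (S2) fails at $\nu_j$ positions of row $j$, and that (S3) fails at $\mu$ positions in total. The cost is
\begin{equation}\label{eq:psi}
\cost_\Phi+N+M\mu-\sum_j\bigl(|W_j|-M\nu_j\bigr).
\end{equation}
Call row $j$ \emph{profitable} if $|W_j|>M\nu_j$. If no row is profitable, then~\eqref{eq:psi} is at least $\opt(\Phi)+N$. So assume that there is a profitable row.

A profitable row has $\nu_j<\varepsilon|W_j|$, and thus $|W_j|>(1-3\varepsilon)s$ by Lemma~\ref{lem:exp}(a). Therefore $f_{j,p}=1$ and $b_{j,p}=g_j[p]$ for at least $(1-4\varepsilon)s\ge7s/8$ positions $p$. In particular, $\cost_\Phi\ge\opt(\Phi)+s$ by Lemma~\ref{lem:flags}(b).

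Let $h[p]$ be a bit that occurs at least as often as the other bit among the $b$-variables of column $p$. Let $U_p$ be the set of rows that hold the other bit. Since $|U_p|\le s/2$, Lemma~\ref{lem:exp}(a) gives $\sum_p|U_p|\le\mu/\varepsilon$. At most one codeword $g_j$ is at distance less than $s/4$ from $h$. Every other profitable row lies in $U_p$ for at least $s/4-s/8=s/8$ columns. Hence there are at most $1+8\mu/(\varepsilon s)=1+M\mu/s$ profitable rows, and the sum in~\eqref{eq:psi} is at most $s+M\mu$. Again the cost is at least $\opt(\Phi)+N$.

(b) Use Lemma~\ref{lem:flags}(c) to raise all but $O(\gamma_0N)$ flags, without increasing the cost or changing $Z$. For each column $p$, extend $\{j:b_{j,p}\in Z\}$ to a set $D_p$ by Lemma~\ref{lem:exp}(b). Call the position $(j,p)$ \emph{bad} if $f_{j,p}=0$, or $j\in D_p$, or $a_{j,p}\in Z$. There are $O(\gamma_0N)$ bad positions, so some row $j$ has $O(\gamma_0s)$ of them. Extend the bad positions of this row to a set $D\subseteq[s]$ by Lemma~\ref{lem:exp}(b). If $\gamma_0$ is small enough, then $|D|\le s/2$.

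Set $b_{j',p}=g_j[p]$ for all $p$ and all $j'\notin D_p$. Set $a_{j,p}=1$ for all $p\notin D$. No variable of $Z$ changes, all constraints (S2) and (S3) hold, and at least $s/2\ge2$ constraints (S1) become satisfied.
\end{proof}

\subsection{From Constraints to Hitting Sets}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
We use the conflict graph $H=(V,E)$ of a constraint system~\cite{FGLSS96}. It has one vertex for each entry of the list of constraints and each satisfying assignment to the variables of that entry. Two vertices are adjacent if they disagree on a variable. For our systems, $H$ has bounded degree and $\Theta(N)$ vertices. Let $\alpha$ be its independence number.

The vertices consistent with an assignment $\sigma$ form an independent set $I_\sigma$, whose size is the number of satisfied constraints. Every independent set is contained in some $I_\sigma$. If $\sigma$ and $\sigma'$ agree on the $O(|F|)$ variables mentioned by the vertices of a set $F\subseteq V$, then
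\begin{equation}\label{eq:pin}
|I_{\sigma'}\setminus F|-|I_\sigma\setminus F|=\cost(\sigma)-\cost(\sigma').
\end{equation}
In both constructions below, the first property holds for a large enough constant $q$. We take $s\ge q$ and let $\gamma$ be sufficiently small.

\medskip\noindent\emph{The plain variant.}
Let $H$ be the conflict graph of $\Psi$. Let $A$ be the set of vertices that are consistent with no quiet assignment. Put $X=V\cup\{c\}$, and let $\FF$ consist of the edges of $H$ and the pairs $\{x,c\}$ for $x\in A$.

For a \NO-instance, Lemma~\ref{lem:reward}(a) gives a maximum independent set that avoids $A$. Its complement in $V$ is a hitting set of size $|V|-\alpha$. Any hitting set containing $c$ is larger.

For a \YES-instance, let $U$ be a hitting set of $\FF'$ with $c\notin U$. We find a smaller one. Let $I=V\setminus U$, and let $Z\subseteq V$ be the set of vertices that occur in deleted sets. Let $F$ consist of $Z$ and all neighbors of $Z\cap I$, so $|F|=O(\gamma N)$. Any two adjacent vertices of $I$ both lie in $Z$. It follows that
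\begin{equation}\label{eq:boundary}
\text{$I\setminus F$ is independent, and no vertex of $I\cap F$ has a neighbor outside $F$.}
\end{equation}
The set $I\setminus F$ also avoids $A$, so it is contained in $I_\sigma$ for some quiet $\sigma$. Choose a quiet $\sigma$ that maximizes $|I_\sigma\setminus F|$. Its cost exceeds the least quiet cost by at most $|F|$. By Lemma~\ref{lem:reward}(b) and~\eqref{eq:pin}, the graph $H-F$ has an independent set $J$ with $|J|\ge|I\setminus F|+2$. By~\eqref{eq:boundary}, the set
\[
(U\cap F)\ \cup\ \bigl(V\setminus(F\cup J)\bigr)\ \cup\ \{c\}
\]
hits $\FF'$, and it is smaller than $U$.

\medskip\noindent\emph{The capped variant.}
Add to $\Phi$, for each flag, a constraint on that flag alone that is always satisfied. Let $H$ be the conflict graph, and let $A$ consist of the $N$ vertices of these new constraints that raise their flag. The ground set contains $c$ and three elements $x^0,x^1,x^2$ for each $x\in V$. The family $\FF$ contains:
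\begin{itemize}
\item the four sets $\{x^i,y^j\}$ with $i,j\in\{1,2\}$, for each edge $xy$;
\item the set $\{x^0,x^1\}$ for each $x\notin A$, and the set $\{x^0,x^1,c\}$ for each $x\in A$.
\end{itemize}
An independent set $J$ yields a \emph{standard} hitting set of size $2|V|-|J|$, which takes $x^0$ for $x\in J$ and $x^1,x^2$ for $x\notin J$. For a set $U\subseteq X$, let $I$ be the set of vertices $x$ with $\{x^1,x^2\}\not\subseteq U$.

For a \NO-instance, let $U$ be a feasible hitting set containing $c$. Then $I$ is independent. All but at most $\min(q,|I\cap A|)$ vertices of $I$ contribute an element to $U$. Lemma~\ref{lem:flags}(b) gives $|I|+\min(q,|I\cap A|)\le\alpha$, so
\[
|U|\ \ge\ 1+2|V|-|I|-\min(q,|I\cap A|)\ >\ 2|V|-\alpha .
\]
Hence $U$ is not minimum.

For a \YES-instance, let $U$ be a hitting set of $\FF'$ with $c\notin U$. Let $Z$ be the set of vertices with an element in a deleted set, and define $F$ as before. Again $|F|=O(\gamma N)$ and~\eqref{eq:boundary} holds. Choose an assignment $\sigma$ that maximizes $|I_\sigma\setminus F|$. It costs at most $\opt(\Phi)+|F|$. By Lemma~\ref{lem:flags}(c) and~\eqref{eq:pin}, we may assume that it raises more than $N/2$ flags. Then $J=I_\sigma\setminus F$ is a maximum independent set of $H-F$ and contains at least two vertices of $A$.

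The vertices outside $F$ contribute at least $2|V\setminus F|-|I\setminus F|$ elements to $U$. Replace these elements by the standard choice for $J$ in $H-F$. The result is no larger than $U$, and it hits $\FF'$ by~\eqref{eq:boundary}. Now remove $x^0$ for two vertices $x\in J\cap A$, and add $c$. This gives a smaller hitting set in which at most two sets are hit only by $c$.
\end{proof}

\section{Candidate Winner for Safe Candidates}

We now turn Theorem~\ref{thm:hs} into a statement about elections. One construction serves all six settings. As in~\cite{SDM20}, a seat saved on the hitting set is spent on another voter, and blocks of dummy candidates control the Borda scores.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership follows from the membership of \CW{} in $\TP$~\cite{SDM20}. For hardness, take $(X,\FF,c)$ from Theorem~\ref{thm:hs}, in the plain variant for CC and in the capped variant for Monroe. Let $L=|X|$, $k=2L$ and $n=qk$. The \emph{real} candidates are the elements of $X$ and $4L$ \emph{pool} candidates. Put $B=5Ln+1$ and $\Pi=(4L+1)^2B$. Each voter \emph{likes} some real candidates and has a \emph{penalty}.
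\begin{itemize}
\item \textbf{Block 1:} For each set in $\FF$, a \emph{set voter} likes its elements and has penalty $\Pi$.
\item \textbf{Block 2:} For each $j\in[4L]$, a \emph{pool voter} likes the $j$th pool candidate and has penalty $jB$.
\item \textbf{Block 3:} \emph{Filler voters}, who like nobody and have penalty $0$, bring the total to $n$. This is possible since $|\FF|\le qL$ and $q\ge4$.
\end{itemize}
With approval ballots, each voter approves the candidates that she likes. With rankings, each voter owns two private blocks of dummy candidates and votes
\[
\text{liked candidates}\ \succ\ \text{first block}\ \succ\ \text{other real candidates}\ \succ\ \text{second block}\ \succ\ \text{rest}.
\]
The liked candidates and the first block together have size equal to her penalty. The other real candidates begin with $c$, unless she likes $c$. The second block has size $2q\Pi$.

A voter is \emph{attached} to the candidates that she likes and to her own dummies. She is \emph{served} if she is attached to her representative. Every candidate other than $c$ has at most $q$ attached voters. With rankings, the dissatisfaction of an unaltered voter with penalty $\pi$ is:
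\begin{itemize}
\item less than $5L$ for a candidate that she likes;
\item in $[\pi,\pi+5L)$ for any other real candidate, and at most $\Pi$ for $c$;
\item at least $2q\Pi$ for another voter's dummy.
\end{itemize}

We handle the two directions together. Let $S$ be an optimal committee, with a fixed optimal assignment, in one of the following situations.
\begin{itemize}
\item[(Y)] We started from a \YES-instance, at most $\delta n$ ballots were altered, and $c\notin S$.
\item[(N)] We started from a \NO-instance, no ballot was altered, and $c\in S$.
\end{itemize}
In situation (Y) with $\ell_\infty$, we find a committee that contains $c$ and is at least as good as $S$. In all other cases we find a strictly better committee, which is a contradiction. Together these claims prove the theorem.

For $\ell_\infty$ we may assume that the score of $S$ is less than $\Pi$. In (N), the committee consisting of $X$ and $L$ pool candidates achieves this. In (Y), we choose $\delta<1/q$, so some member of $S$ represents no altered voter. If the score is at least $\Pi$, replacing that member by $c$ does not increase it.

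\medskip\noindent\emph{Isolating the altered ballots.}
In (N), no voter is \emph{marked}. In (Y), we mark the altered voters and the unserved, unaltered pool voter of largest penalty. The latter exists because $4L-\delta n>k$. For Monroe, we also mark all voters who share a representative with one of these. Let $K_1$ be the set of representatives of marked voters. An unmarked voter is \emph{near} if she is attached to a member of $K_1$. Let $K$ consist of $K_1$ and the representatives of the served near voters. A voter is \emph{live} if she is unmarked and attached to no member of $K$. In (N), the set $K$ is empty and all voters are live.

In both situations $c\notin K$. Hence $|K|$ and the number of voters who are not live are $O(\delta n+1)$. Let $\FF'$ consist of the sets of the live set voters. For small $\delta$ and large $L$, we have $|K|\le L/2$, at least $3L$ pool voters are live, and $\FF'$ misses at most $\gamma L$ sets of $\FF$.

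For Monroe, all members of $S\setminus K_1$ are real. Indeed, a dummy in this set would represent $q$ unaltered voters, one of whom has dissatisfaction at least $2q\Pi$. For $\ell_\infty$ this has been excluded. For $\ell_1$, replacing the dummy by an unelected real candidate would lower the score.

\medskip\noindent\emph{Saving a seat.}
Let $k'=k-|K|$. Let $a$ be the number of served live pool voters, and $b$ the number of unserved live set voters. Start with $(S\setminus K)\cap X$. For each live set voter who is not represented by an element of her set, add an element of that set other than $c$. The resulting set $U$ hits $\FF'$.

Served live voters have representatives outside $K$, and a pool candidate or a dummy serves at most one voter. Thus $|U|\le k'-a+b$. A set hit only by $c$ belongs to a voter represented by $c$, so $U$ is feasible. Moreover, $c\in U$ if and only if $c\in S$. By Theorem~\ref{thm:hs}, $U$ is not minimum. If $T$ is a minimum feasible hitting set of $\FF'$, then
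\begin{equation}\label{eq:seat}
a':=k'-|T|\ \ge\ a-b+1 .
\end{equation}
Note that $T\cap K=\emptyset$ and $0<a'\le2L$. In (Y), we have $c\in T$.

\medskip\noindent\emph{The new committee.}
Let $S'$ consist of $K$, $T$, and the pool candidates of the $a'$ live pool voters of largest penalty. Assign the voters as follows.
\begin{enumerate}
\item Marked voters and served near voters keep their representatives.
\item A voter who is not marked, near or live is attached to a member of $K\setminus K_1$, and is assigned to it. She likes this member, because the owner of any dummy in $K\setminus K_1$ is near.
\item Each live set voter is assigned to an element of $T$ in her set, other than $c$ if possible. The $a'$ chosen pool voters are assigned to their pool candidates.
\item All remaining voters are assigned to real members of $S'$.
\end{enumerate}
For Monroe, the members of $K_1$ represent exactly the marked voters, as before. Every other member of $S'$ is real, and in the first three steps it receives only voters who like it. There are at most $q$ of these; for $c$ this follows from the feasibility of $T$. So the last step can bring every member to exactly $q$ voters.

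\medskip\noindent\emph{Comparing the scores.}
With approval ballots, no voter who is not live becomes worse off. The number of served live voters grows by at least $a'-a+b\ge1$. So $S'$ is strictly better.

For $\ell_1$, let $\Sigma_i$ be the sum of the penalties of the live pool voters, omitting the $i$ largest. Under $S$, the live voters have total dissatisfaction at least $b\Pi+\Sigma_a$. Under $S'$, it is at most $\Sigma_{a'}$ plus $5L$ per live voter. The dissatisfaction of each other voter grows by at most $5L$. So the score drops by at least
\[
b\Pi+\Sigma_a-\Sigma_{a'}-5Ln .
\]
If $b=0$, then $\Sigma_a-\Sigma_{a'}\ge B$ by~\eqref{eq:seat}. If $b\ge1$, then $b\Pi\ge\Sigma_0+B$. In both cases the drop is positive.

For $\ell_\infty$, all unaltered set voters are served, since the score of $S$ is less than $\Pi$. So $b=0$ and $a'\ge a+1$. The score of $S$ is at least the $(a+1)$st largest penalty of a live pool voter. These penalties are distinct positive multiples of $B>5L$. Hence, under $S'$, every live voter has dissatisfaction strictly below the score of $S$. This settles (N).

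In (Y), the voters of step 1 are unaffected, and those of step 2 have dissatisfaction below $5L$. Only the unserved near voters remain. Each of them is a filler voter, or a pool voter of smaller penalty than the pool voter whom we marked first. Her new dissatisfaction is therefore below the score of $S$. Thus $S'$ is optimal and contains $c$.
\end{proof}

\section{Candidate Winner for Large Leads}

Throughout this section the rule is CC with approval ballots. A committee \emph{covers} the voters who approve one of its members. Let $\Yin$ and $\Yout$ be the largest numbers of voters covered by a committee with $c$ and without $c$, respectively. The lead of $c$ is $\Yin-\Yout$.

We use Feige's theorem~\cite{F98} in the following form; see~\cite{EFS24}. For every $\eta>0$, a formula can be mapped in polynomial time to an integer $k$ and a family of subsets of a universe $\Omega$, each of size $|\Omega|/k$, such that:
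\begin{itemize}
\item if the formula is satisfiable, then some $k$ of the sets partition $\Omega$;
\item otherwise, for every $y\ge0$, any $yk$ sets cover at most a $1-e^{-y}+\eta$ fraction of $\Omega$.
\end{itemize}
(The second statement is trivial for $y\ge\ln(1/\eta)$.) By concavity, both properties survive when we take disjoint copies and multiply $k$ accordingly. So constantly many instances can be given the same, arbitrarily large, value of $k$.

\begin{proof}[Proof of Theorem~\ref{thm:lead}]
Let $\delta>1/(ej)$. The greedy algorithm~\cite{NWF78} computes a number $Y_0$ with $Y_0\le\Yout\le Y_0+n/e$. Put $\theta_i=Y_0+i\delta n$, and accept if $\Yout<\theta_i\le\Yin$ for some $i\in[j]$. A loser is never accepted. We always have $\Yout<\theta_j$, and if the lead is at least $\delta n$, then the least $i$ with $\Yout<\theta_i$ leads to acceptance. The condition for $i=j$ is in NP, and each other condition is a difference of two NP conditions. This gives membership in $\BH_{2j-1}$.

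\medskip
We now turn to hardness. Fix a rational $\alpha$ with $\delta<\alpha<1/(ej)$, and let $D$ be its denominator. Let $\chi_1,\dots,\chi_{2j-1}$ be formulas of which exactly the first $t$ are satisfiable, and let $\chi_0$ be a satisfiable formula. Map them to set systems on universes $\Omega_0,\dots,\Omega_{2j-1}$, with a small constant $\eta$ and a large common $k$. Put
\[
\beta_i=1-(j-\lfloor i/2\rfloor)\alpha,\qquad\text{so that}\qquad 1-1/e<\beta_i\le1-\alpha .
\]
There is one voter for each tuple $(\omega_0,\dots,\omega_{2j-1},\xi)$ with $\omega_i\in\Omega_i$ and $\xi\in\{1/D,2/D,\dots,1\}$. She approves $c$ if $\xi\le\alpha$. Each set of the $i$th system is a candidate of \emph{level} $i$. The voter approves it if it contains $\omega_i$ and
\[
\xi\in(0,\alpha+\beta_i]\ \text{ for odd $i$},\qquad \xi\in(\alpha,\alpha+\beta_i]\ \text{ for even $i$}.
\]
The committee size is $k$. Since $j$ is fixed, the election has polynomial size.

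Suppose that a committee has $yk$ members of levels above $t$. For a random voter, the probability that none of these sets contains the corresponding coordinate is at least
\[
\varphi(y)=\max\{1-y,\ e^{-y}-2j\eta\}.
\]
This event is independent of $\xi$ and of $\omega_0,\dots,\omega_t$. For $v\in(1-1/e,1]$, let $h_v(y)=(1-v+vy)e^{-y}$. This function is log-concave on $[0,1]$, so its minimum on any subinterval is attained at an endpoint. We have $h_v(0)=1-v$ and $h_v(1)=1/e>1-v$.

First let $t$ be even. Every candidate of level at most $t$ is approved by at most a $\beta_t/k$ fraction of the voters. So a committee without $c$ leaves uncovered a fraction of at least
\[
\bigl(1-\beta_t(1-y)\bigr)\varphi(y)\ \ge\ h_{\beta_t}(y)-2j\eta\ \ge\ 1-\beta_t-2j\eta .
\]
On the other hand, $c$ and $k-1$ sets from a partition of $\Omega_t$ cover a fraction of at least $\alpha+\beta_t-1/k$. The lead is at least $(\alpha-2j\eta-1/k)n\ge\delta n$.

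Now let $t$ be odd, and put $v=\beta_t/(1-\alpha)$. A partition of $\Omega_t$ covers all voters who approve $c$, and a $v$ fraction of the others. We show that every committee containing $c$ covers a smaller fraction of the others, so that $c$ is a loser. Such a committee has fewer than $(1-y)k$ members of level at most $t$. The fraction of the other voters that it leaves uncovered is therefore strictly greater than $(1-v+vy)\varphi(y)$. For $y\le1/3$, this is at least
\[
(1-v+vy)(1-y)=1-v+y(2v-1-vy)\ \ge\ 1-v,
\]
because $v>3/5$. The same inequality shows that $h_v(1/3)>1-v$. Hence $h_v$ exceeds $1-v$ on $[1/3,1]$ by a positive constant, and for small $\eta$ we have $(1-v+vy)\varphi(y)\ge1-v$ there as well. Only $j$ values of $v$ can occur, so one $\eta$ works for all $t$.
\end{proof}

Theorem~\ref{thm:main} relies on the adversary being unable to support every member of a committee at once. When there are enough ballots to do so, safety implies a lead.

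\begin{lemma}\label{lem:safelead}
Let $4/\delta\le k\le\delta n/4$ with $\delta<1$. If $c$ is strongly $\delta$-safe, then her lead exceeds $\delta^2n/20$.
\end{lemma}

\begin{proof}
Let $g\ge0$ be the lead, and let $S$ be a best committee without $c$. Assign each covered voter to a member of $S$ that she approves. Some member receives at most $n/k$ voters. Replacing it by $c$ shows that at most $g+n/k$ supporters of $c$ are uncovered by $S$.

For $x\in S$, let $n_x$ be the number of supporters of $c$ assigned to $x$. Change the ballots of $\lceil\delta n_x/4\rceil$ of them to $\{x\}$. This alters at most $\delta n/4+k\le\delta n/2$ ballots, so an optimal committee $T$ of the new election contains $c$. The committee $S$ still covers $\Yin-g$ voters, while $T$ covers at most $\Yin-\frac\delta4\sum_{x\in S\setminus T}n_x$. Hence $\sum_{x\in S\setminus T}n_x\le4g/\delta$. Consequently, at most $4g/\delta+g+n/k$ voters now approve $c$ and no other member of $T$.

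Pick a candidate $c'\notin T$, and replace $c$ by $c'$ on these ballots. No committee containing $c$ gains from this change, and $(T\setminus\{c\})\cup\{c'\}$ covers every voter that $T$ covered before. So some optimal committee now omits $c$. More than $\delta n$ ballots must have been altered in total, that is,
\[
\delta n\ <\ \delta n/2+4g/\delta+g+n/k\ \le\ 3\delta n/4+5g/\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
If $k<4/\delta$, we enumerate all committees. Otherwise, Lemma~\ref{lem:safelead} lets us apply the upper bound of Theorem~\ref{thm:lead} with $\delta^2/20$ in place of $\delta$.

For hardness, apply Theorem~\ref{thm:lead} with a rational $\delta'$ such that $2\delta<\delta'<1/(ej)$. Copy the whole electorate until $n\ge4k/\delta$. Replacing one ballot changes the lead by at most $2$, so a candidate with lead at least $\delta'n$ is strongly $\delta$-safe.
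\end{proof}

\section{Concluding Remarks}

We have shown that the $\TP$-hardness of \CW{} does not depend on outcomes that a few ballots could overturn. In all six settings of Sonar, Dey and Misra, it persists for winners who survive the rewriting of a constant fraction of the ballots. For approval CC, a linear lead in score behaves differently. It puts the problem at a finite level of the Boolean hierarchy, and the thresholds $1/(ej)$ are sharp unless the polynomial hierarchy collapses.

The constant $\delta$ in Theorem~\ref{thm:main} comes from the PCP theorem and is very small. We do not know its best value. For large electorates, Theorem~\ref{thm:large} leaves a gap between levels $\Omega(1/\delta)$ and $O(1/\delta^2)$, and we have not proved its analogues for Monroe or for rankings. Finally, in the plain variant all sets have two elements, so Theorem~\ref{thm:hs} is a robust form of \VCM{} itself. It may be useful for other problems whose $\TP$-hardness is derived from vertex covers.

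\end{document}
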